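\documentclass[prl,amsmath,amssymb,twocolumn]{revtex4}
\usepackage{hyperref}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp driving-force bound on dendritic waves induced by ungated single-pathway channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Charge stored in and around ion channels can make a dendrite without gating support damped waves. Here we determine how weak the damping can be. We treat the linearized cable with ungated channels in which ions, independently or one at a time, follow a single path through a fixed energy landscape with a monotone voltage profile. If the channels have at most $n$ kinetic steps and driving forces at most $Ak_BT$, every mode $e^{st}$, $s\neq0$, of a dendritic tree obeys $|\arg(-s)|\le2\arctan[\tanh(A/4n)\cot(\pi/2n)]$. The bound is attained for all $n\ge2$ and $A>0$. For Nernst-Planck pores the sharp angle is $2\arctan(A/2\pi)$. Within this class, all waves therefore decay below a driving force of $2\pi k_BT$ (168 mV for a monovalent ion at body temperature), while undamped travelling waves can be constructed at any larger force.
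\end{abstract}

\maketitle

The spread of voltage along a dendrite is usually described by cable theory, which represents the membrane by a capacitor and a leak \cite{rall}. The free modes of such a cable relax without oscillating. Resonance is normally attributed to voltage-gated channels, whose linear response contains an effective inductance \cite{koch}.

Several authors have asked what changes when the redistribution of charge near the membrane takes a finite time. B\'edard and Destexhe \cite{bedard} introduced a non-ideal capacitance. Lazarevich and Kazantsev \cite{lk} considered the excess charge near the channel mouths. For waves $e^{st-ikx}$ with $s=-\omega''+i\omega'$, their equation gives
\begin{equation}
k^2+s+\frac{1}{1+\gamma s}=0, \label{lk}
\end{equation}
in units of the membrane time and length constants, where $\gamma$ is the charge relaxation time. For $\gamma=0.3$ they found a frequency at which the propagation distance $L_{\rm prop}=\omega'/(k\omega'')$ diverges, and proposed that dendrites can resonate without active channels. The divergence occurs at $k\to0$. Relative to the wavelength the distance stays short: $kL_{\rm prop}<0.66$, as we check below. This leaves open how far ungated channels can carry a wave, and at what cost.

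Inductive responses of ungated pores are well known in electrodiffusion theory \cite{cole,mackey}. In semiconductors, Shockley \cite{shockley} showed that a diffusion delay can even produce negative resistance. General limits on oscillations have come from stochastic thermodynamics. Barato and Seifert \cite{barato} conjectured, and Ohga, Ito and Kolchinsky \cite{ohga} proved, that the eigenvalues $s$ of an $n$-state Markov cycle with affinity $A\ge0$ satisfy
\begin{equation}
|\im s|\le-\tanh\frac{A}{2n}\cot\frac{\pi}{n}\,\re s. \label{bs}
\end{equation}
This result has recently been refined \cite{koi,xu}. For a channel, these bounds describe relaxation under voltage clamp. When the current acts back on the voltage, the dynamics is no longer generated by a Markov matrix, and Eq.~(\ref{bs}) can fail.

In this Letter, we find the exact replacement of Eq.~(\ref{bs}) for an unclamped dendrite with ungated single-pathway channels of the class defined below. The allowed sector is more than twice as wide, and it can cross the imaginary axis once the driving force exceeds $2\pi k_BT$. We construct channels that fill the sector. For independent ions below the threshold, we also determine the largest attenuation length of a sustained signal to within a factor of ten.

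We begin with the standard rate theory of permeation \cite{lauger,frehland}. Let $v$ be the deviation of the voltage from rest, in units of $k_BT/e$. A channel has states $0,\dots,n$, $n\ge2$, with occupancies $p_l$. Step $l$ carries a net flux $J_l$ from state $l$ to state $l-1$:
\begin{equation}
\begin{gathered}
J_l=\nu_l^+e^{\alpha_lv}p_l-\nu_l^-e^{-\beta_lv}p_{l-1},\\
\dot p_l=J_{l+1}-J_l,\qquad I=\sum_{l=1}^nd_lJ_l .
\end{gathered}\label{hop}
\end{equation}
Here $d_l=\alpha_l+\beta_l$ is the charge displaced by the step and $I$ is the electric current. The rates $\nu_l^\pm>0$ are arbitrary. We assume that $\alpha_l,\beta_l\ge0$, not all zero, which means that the applied voltage drops monotonically along the path. Field-free regions of excess charge at the mouths are thus allowed.

In an \emph{open} channel the ions are independent, and $p_0,p_n>0$ are fixed by the baths. In a \emph{cyclic} channel, such as a pore holding one ion at a time, states $0$ and $n$ coincide and the $p_l$ are probabilities. In both cases the driving force at rest, in units of $k_BT$, is
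\begin{equation*}
A=\Big|\ln\Big(\frac{p_n}{p_0}\prod_{l=1}^n\frac{\nu_l^+}{\nu_l^-}\Big)\Big| .
\end{equation*}
We also allow open Nernst-Planck pores, and assign them $n=\infty$. On $0\le\xi\le1$ they obey
\begin{equation}
\begin{gathered}
J=D\,[\partial_\xi p+p\,\partial_\xi(W+v\phi)],\\
\partial_tp=\partial_\xi J,\qquad I=\int_0^1J\phi'\,d\xi ,
\end{gathered}\label{np}
\end{equation}
with fixed $p(0),p(1)>0$. The diffusivity $D(\xi)>0$ is continuous, $W$ and $\phi$ are continuously differentiable, and $\phi$ is nondecreasing and nonconstant. The landscape $W$ includes the resting potential and the entropy of a variable cross section. Now $A$ is the magnitude of the change of $\ln p+W$ across the pore.

The linearized cable equation is
\begin{equation}
c_m\partial_tv+gv+\sum N\,\delta I=\partial_x(r_i^{-1}\partial_xv), \label{cable}
\end{equation}
where $c_m,r_i>0$, $g\ge0$ is an ohmic leak, and the sum runs over finitely many channel types with densities $N\ge0$. A dendrite is either a uniform infinite cable, on which we take real wavenumbers $k$, or a finite tree. On a tree the ends are sealed or grounded, the usual continuity and current conservation hold at branch points, and all parameters may be piecewise continuous functions of $x$. A \emph{mode} is a nonzero solution of the linearized system proportional to $e^{st}$, with $s\ne0$.

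Define the angle $\Theta_n(A)\in[0,\pi)$ by
\begin{equation}
\tan\frac{\Theta_n}{2}=\tanh\frac{A}{4n}\cot\frac{\pi}{2n},\qquad
\tan\frac{\Theta_\infty}{2}=\frac{A}{2\pi}. \label{theta}
\end{equation}
It increases with $A$ and with $n$. Our main result has two parts.

(i) \emph{If all channels of a dendrite are of the above form, with at most $n\le\infty$ steps and driving force at most $A$, then every mode satisfies $|\arg(-s)|\le\Theta_n(A)$.}

(ii) \emph{Let $2\le n\le\infty$ and $A>0$. For every nonreal $s$ with $|\arg(-s)|<\Theta_n(A)$, some uniform cable with open $n$-step channels of driving force $A$ supports a wave $e^{st-ikx}$ with $k>0$. For finite $n$ the boundary of the sector is also attained, with $k=0$.}

To prove (i), we first turn a channel with finite $n$ and $A>0$ into a ladder network. Its admittance is defined by $\delta I=Y(s)v$ for $v\propto e^{st}$. Reversing the labels and the signs of $v$ and $I$ preserves both $Y$ and the form of Eq.~(\ref{hop}). We may therefore suppose that the resting flux $\bar J$ is positive. With bars denoting resting values, put
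\begin{equation*}
z_0=1,\qquad \frac{z_l}{z_{l-1}}=\frac{\nu_l^+\bar p_l}{\nu_l^-\bar p_{l-1}},\qquad R_l=z_l-z_{l-1}>0 .
\end{equation*}
Then $z_n=e^A$, and the one-way fluxes of step $l$ are $\bar Jz_l/R_l$ and $\bar Jz_{l-1}/R_l$. Substituting $p_l=\bar p_l(1+vu_l/z_l)$ and $J_l=\bar J(1+vj_l)$, we obtain to first order
\begin{equation}
\begin{gathered}
R_lj_l=u_l-u_{l-1}+\eta_l,\qquad j_{l+1}-j_l=sm_lu_l,\\
Y=\bar J\sum_{l=1}^nd_lj_l ,
\end{gathered}\label{ladder}
\end{equation}
where $m_l=\bar p_l/(\bar Jz_l)$ and $\eta_l=z_l\alpha_l+z_{l-1}\beta_l\ge0$. This is a resistor-capacitor ladder with in-phase sources $\eta_l$. The driving force limits the mismatch between sources and readout:
\begin{equation}
\eta_l/z_l\le d_l\le\eta_l/z_{l-1}. \label{mismatch}
\end{equation}
For an open channel $u_0=u_n=0$. For a cyclic channel we extend the index to all integers. Under $l\to l+n$ the quantities $z,R,u,\eta$ are multiplied by $e^A$, $m$ is multiplied by $e^{-A}$, and $j$ is unchanged. In particular,
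\begin{equation}
\sum m_lu_l=0\quad\text{over any $n$ consecutive states.} \label{zero}
\end{equation}

The system (\ref{ladder}) has a unique solution unless $s$ is an eigenvalue of the clamped channel. For an open channel these eigenvalues are negative, because a homogeneous solution obeys $\sum R_l|j_l|^2+s\sum m_l|u_l|^2=0$. For a cyclic channel they obey Eq.~(\ref{bs}), and the double-angle formulas give $\tanh(A/2n)\cot(\pi/n)<\tan(\Theta_n/2)$. Hence $Y$ is analytic wherever $|\arg(-s)|>\Theta_n/2$.

For real $s>0$ the solution is real. At a step where $j_l$ is smallest, Eq.~(\ref{ladder}) gives $u_l\ge0\ge u_{l-1}$, and then $j_l\ge0$. Thus
\begin{equation}
Y(s)\ge0\qquad(s>0). \label{real}
\end{equation}
The main work is to show that, for $s=|s|e^{i\psi}$,
\begin{equation}
\im\,[Y(s)/s]\le0\quad\text{if}\quad0<\psi<\pi-\Theta_n(A). \label{key}
\end{equation}
For $0<\psi<\pi$ and $|\tau|<\psi/2$ let
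\begin{equation}
G(\tau)=\artanh\Big(\tan\tau\cot\frac\psi2\Big),\quad\Lambda=4nG\Big(\frac{\pi}{2n}\Big), \label{Lambda}
\end{equation}
with $\Lambda=\infty$ if $\psi\le\pi/n$. The condition in Eq.~(\ref{key}) is equivalent to $A<\Lambda$. Note also that $\Lambda\ge2\pi\cot(\psi/2)$.

Introduce $w_l=ie^{-i\psi}j_l$, $a_l=\re w_l$ and $q_l=\im u_l$. In these variables Eq.~(\ref{key}) reads $\sum d_la_l\ge0$. Since $w_{l+1}-w_l=i|s|m_lu_l$, we have
\begin{equation}
a_{l+1}-a_l=-|s|m_lq_l, \label{mono}
\end{equation}
and we may define $P_l=\re(u_l^*w_l)=\re(u_l^*w_{l+1})$, with $P_0=P_n=0$ in the open case. The first equation in (\ref{ladder}) gives the balance
\begin{equation}
\eta_la_l=R_l|j_l|^2\sin\psi+P_{l-1}-P_l . \label{balance}
\end{equation}
At $\psi=\pi/2$ the left side is the power delivered by source $l$. We call a step \emph{absorbing} if $a_l<0$ and \emph{emitting} if $a_l\ge0$. A state between steps of different types is a \emph{junction}.

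Call positive weights $\mu_l$ on the steps \emph{admissible} if they change only at junctions, and if at each junction the ratio $K$ of the absorbing weight to the emitting weight satisfies $1\le K\le e^\Lambda$. In the cyclic case we also require $\mu_{l+n}=e^{-A}\mu_l$. We claim that every solution of Eq.~(\ref{ladder}) and all admissible weights satisfy
\begin{equation}
\sum_{l=1}^n\mu_l\eta_la_l\ge0. \label{weights}
\end{equation}

The claim can be localized at the junctions. Regard $j,w,a,\mu$ as functions of $z$ that are constant on each $(z_{l-1},z_l)$, and interpolate $q$ linearly between the points $z_l$. By Eq.~(\ref{balance}), the sum in Eq.~(\ref{weights}) equals
\begin{equation*}
\sin\psi\int_1^{e^A}\mu|j|^2dz-\sum_b(\mu_b-\mu_{b+1})P_b ,
\end{equation*}
where $b$ runs over the junctions (in one period, for a cycle). At a junction $q_b\ne0$ by Eq.~(\ref{mono}). Let $(z_-,z_+)$ be the largest interval around $z_b$ on which $q\neq0$. It contains at most $n-1$ of the points $z_l$, by the boundary conditions or by Eq.~(\ref{zero}). These points cut it into at most $n$ \emph{pieces}, and $q(z_\pm)=0$.

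By Eq.~(\ref{mono}), $a$ is monotone on this interval, so different junctions have disjoint intervals. In the cyclic case, moreover, the measure $\mu|j|^2dz$ is invariant under $z\to e^Az$. It therefore suffices to show that
\begin{equation}
\sin\psi\int_{z_-}^{z_+}\mu|j|^2dz\ge(\mu_b-\mu_{b+1})P_b . \label{local}
\end{equation}
We shall use only the first two equations of (\ref{ladder}), with $R,m>0$ and $\eta\ge0$. These equations and the inequality (\ref{local}) keep their form under the reflection $u_l\to-u_{-l}$, $j_l\to j_{1-l}$. Hence we may assume that $a_b<0\le a_{b+1}$. Then $q<0$ and $a$ increases on $(z_-,z_+)$. In terms of the nondecreasing function
\begin{equation*}
\Pi(z)=P_b+\sin\psi\int_{z_b}^z|j|^2dz',
\end{equation*}
Eq.~(\ref{local}) becomes $\Pi(z_+)\ge K\Pi(z_-)$. If $\Pi(z_-)\le0$, this follows from $K\ge1$. Suppose from now on that $\Pi(z_-)>0$.

We remove the sources by considering the polygonal path
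\begin{equation*}
U(z)=u_b+\int_{z_b}^zj\,dz',\qquad H(z)=\re(U^*w).
\end{equation*}
The difference $U(z_l)-u_l$ equals $\eta_{b+1}+\dots+\eta_l\ge0$ for $l>b$, and $-(\eta_{l+1}+\dots+\eta_b)\le0$ for $l<b$. In particular $\im U=q$. On each piece $H'=\Pi'$, and at $z_l$ the function $H$ jumps by
\begin{equation*}
[U(z_l)-u_l]\,(a_{l+1}-a_l).
\end{equation*}
The jumps are nonnegative to the right of $z_b$ and nonpositive to its left, while $H(z_b)=\Pi(z_b)$. Consequently $H\ge\Pi>0$ on the whole interval, including the one-sided limits at its ends.

At the ends $U$ is real, so $H=Ua$ there. Since $a<0$ on the first piece and $a\ge0$ on the last, $U(z_-)<0<U(z_+)$. In between, $U$ lies in the lower half-plane. Its argument therefore increases by exactly $\pi$.

This rotation forces $\Pi$ to grow. On a piece $j\neq0$, because $H>0$. The ratio $\chi=U/j$ satisfies $\chi'=1$, so $\im\chi$ is constant, and $H=|j|^2\im(e^{i\psi}\chi)$. The argument of $U$ increases only if $\im\chi<0$. In that case $H>0$ allows us to write $\arg\chi=\tau-\psi/2$ with $|\tau|<\psi/2$, and
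\begin{equation*}
\frac{H}{|j|^2|\im\chi|}=\frac{\sin(\psi/2+\tau)}{\sin(\psi/2-\tau)}=e^{2G(\tau)} .
\end{equation*}
The function $G$ is odd and increasing, and it is convex for $\tau\ge0$. Its increment over an interval of length $\Delta$ is thus at least $2G(\Delta/2)$. If $\arg U$ increases by $\Delta$ on the piece, then $\Delta<\psi$ and $\ln H$ increases by at least $4G(\Delta/2)$. So does $\ln\Pi$, because $\Pi'=H'\ge0$ and $0<\Pi\le H$.

Assign $\Delta=0$ to the other pieces, and add zeros to obtain $n$ numbers $\Delta_1,\dots,\Delta_n$. Their sum is at least $\pi$, which is impossible if $\psi\le\pi/n$. Otherwise Jensen's inequality yields
\begin{equation*}
\ln\frac{\Pi(z_+)}{\Pi(z_-)}\ge\sum_{l=1}^n4G\Big(\frac{\Delta_l}{2}\Big)\ge4nG\Big(\frac{\pi}{2n}\Big)=\Lambda\ge\ln K .
\end{equation*}
This proves Eq.~(\ref{weights}). The last step, which combines a sum of phase increments with convexity, is familiar from the spectral theory of Markov chains \cite{dynkin,koi}. The localization and the removal of the sources are what make it applicable to an arbitrary voltage profile.

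We can now deduce Eq.~(\ref{key}). If all steps emit, then $\sum d_la_l\ge0$ at once. They cannot all absorb, for then the increments $R_la_l-\eta_l\sin\psi$ of the sequence $\re(ie^{-i\psi}u_l)$ would all be negative. For an open channel this contradicts $u_0=u_n=0$. For a cycle the sequence tends to zero as $l\to-\infty$, so it would be negative everywhere, contradicting Eq.~(\ref{zero}).

If both types occur, divide the steps into maximal runs of one type. To a run covering $[z',z'']$ assign the weight $1/z'$ if it absorbs and $1/z''$ if it emits. Where an absorbing run follows an emitting one, $K=1$. At the other junctions $1\le K\le e^A<e^\Lambda$, since two adjacent runs contain at most $n$ steps. The weights are thus admissible. By Eq.~(\ref{mismatch}), $d_la_l\ge\mu_l\eta_la_l$ for every $l$, and Eq.~(\ref{key}) follows from Eq.~(\ref{weights}).

The Nernst-Planck pore is a limit of such ladders. For $\bar J>0$, take as coordinate $z\propto\bar pe^W$, normalized to run from $1$ to $e^A$. The same substitution as before turns Eq.~(\ref{np}) into
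\begin{equation*}
j=u_z+z\phi_z,\qquad j_z=sm(z)u,\qquad Y=\bar J\!\int j\phi_z\,dz,
\end{equation*}
with $u=0$ at both ends and continuous $m=\bar p/(\bar Jz\,\partial_\xi z)>0$. Equations (\ref{ladder}) with $R_l=h$, $m_l=hm(z_l)$, $\alpha_l=h\phi_z(z_l)$ and $\beta_l=0$ are an Euler scheme for this linear system. Their initial-value solutions converge uniformly as $h\to0$. For $s$ off the negative real axis the homogeneous boundary problem has only the zero solution, by the same energy identity as above. The boundary-value solutions, and hence $Y$, therefore converge too.

Since $\Theta_n\le\Theta_\infty$, Eqs.~(\ref{real}) and (\ref{key}) hold for $n=\infty$. They extend to $A=0$ by continuity in the rates or bath concentrations.

To finish the proof of (i), suppose that a mode has $s$ outside the sector. By conjugation we may take $0\le\psi<\pi-\Theta_n(A)$. As $s$ is not an eigenvalue of any clamped channel, $v\not\equiv0$ and $\delta I=Yv$. Multiplying Eq.~(\ref{cable}) by $v^*/s$ and integrating over the tree gives
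\begin{equation*}
\int\Big[\frac{|\partial_xv|^2}{r_is}+\Big(c_m+\frac gs+\sum N\frac{Y}{s}\Big)|v|^2\Big]dx=0 .
\end{equation*}
For a plane wave on a uniform cable the integrand itself vanishes. If $\psi=0$, this contradicts Eq.~(\ref{real}). If $\psi>0$, each term has nonpositive imaginary part, so each is real almost everywhere. The axial and leak terms then vanish. By Eq.~(\ref{key}) and the maximum principle, any $Y/s$ that is real at our $s$ is a constant function, and the constant is nonnegative by Eq.~(\ref{real}). The integral is then positive because $c_m>0$. This contradiction proves (i).

We turn to the construction (ii). Fix $s=|s|e^{i\psi}$ with $\pi-\Theta_n(A)\le\psi<\pi$ and finite $n$, so that $\psi>\pi/n$ and $\Lambda\le A$. Put
\begin{equation*}
\zeta=e^{(\Lambda/2+i\pi)/n},\qquad\sigma=\zeta+\zeta^{-1}-2 .
\end{equation*}
Then $\sigma=4\sinh^2(\Lambda/4n+i\pi/2n)$, and Eq.~(\ref{Lambda}) shows that $\arg\sigma=\psi$. Take an open channel with $p_0=1$, $p_n=e^A$, and all rates equal to $\nu=s/\sigma>0$. Let only the two entry rates depend on voltage:
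\begin{equation}
\beta_1=1,\qquad\alpha_n=e^{\Lambda/2-A}. \label{ex}
\end{equation}
Rescaling these two numbers to make the total charge equal to one only multiplies $Y$ by a positive constant.

In this channel $R_l=R=(e^A-1)/n$, $\bar J=\nu R$ and $sm_lR=\sigma$. The only sources are $\eta_1=1$ and $\eta_n=-\zeta^n$. Equations (\ref{ladder}) are solved by $u_l=-\zeta^l$ for $0<l<n$ and $Rj_l=\zeta^{l-1}(1-\zeta)$. Hence
\begin{equation}
-Y(s)=s+\nu\,(1-e^{\Lambda-A})(1-\zeta^{-1}). \label{Yex}
\end{equation}
The argument of $1-\zeta^{-1}=(\sigma/\zeta)^{1/2}$ is $(\psi-\pi/n)/2$, which lies strictly between $0$ and $\psi$. Therefore $-Y(s)=C_0+C_1s$ with $C_1>0$, where $C_0>0$ if $A>\Lambda$ and $C_0=0$ if $A=\Lambda$.

Now take $g=0$ and any $c_m,r_i$. Let half of the channels be mirror images of the others, carrying a second ion in the opposite direction. They have the same admittance, and the resting currents cancel. With total density $N=c_m/C_1$, the dispersion relation $k^2/r_i+c_ms+NY=0$ holds for $k^2=r_iNC_0$. This proves (ii) for finite $n$.

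For $n=\infty$, put $\Lambda=2\pi\cot(\psi/2)$ and $\kappa=\Lambda/2+i\pi$, so that $\arg\kappa=\psi/2$. Choose $W=0$, $D=s/\kappa^2>0$ and $\bar p=1+(e^A-1)\xi$. The function $F=\delta J/(Dv)$ solves $F''=\kappa^2(F-\bar p\phi')$ with $F'(0)=F'(1)=0$. It follows that
\begin{equation*}
\begin{gathered}
Y=D\iint S(\xi,\xi')\,\bar p(\xi')\,d\phi(\xi)\,d\phi(\xi'),\\
S=\kappa\cosh(\kappa\xi_<)\cosh[\kappa(1-\xi_>)]/\sinh\kappa ,
\end{gathered}
\end{equation*}
where $\xi_<$ and $\xi_>$ are the smaller and larger of $\xi,\xi'$. Let smooth increasing profiles $\phi$ approach a step of height $1$ at $\xi=0$ and a step of height $e^{\Lambda/2-A}$ at $\xi=1$. Since $S$ is continuous and $e^\kappa=-e^{\Lambda/2}$,
\begin{equation}
Y(s)\to-D\kappa\,(1-e^{\Lambda-A}). \label{Ynp}
\end{equation}
For $A>\Lambda$, a sufficiently close profile has $0<\arg(-Y)<\psi$, and we conclude as before. This pore is an ionic counterpart of the diffusion-delay diode of Ref.~\cite{shockley}. Part (i) shows that no landscape or monotone voltage profile achieves a wider sector.

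Let us express the result through the propagation distance. For a decaying wave $kL_{\rm prop}=\tan|\arg(-s)|$. Hence, for $A<2\pi$,
\begin{equation}
kL_{\rm prop}\le\frac{4\pi A}{4\pi^2-A^2}, \label{Lprop}
\end{equation}
and the right side is the supremum over our class of channels. With a finite number $n$ of steps, an undamped mode can be realized if and only if
\begin{equation*}
A\ge A_n=4n\artanh\Big(\tan\frac{\pi}{2n}\Big),
\end{equation*}
and it can be a travelling wave whenever $A>A_n$. We have $A_2=\infty$, $A_3=6\ln(2+\sqrt3)\approx7.90$, $A_4\approx7.05$ and $A_n\downarrow2\pi$. Thus one charge-storing site per open channel never suffices, but two do. As a check, the channel (\ref{ex}) with $n=3$, $\nu=1$ and $\Lambda=A=A_3$ has
\begin{equation*}
Y(s)=2+\frac{48-2s}{(s+1)(s+3)},
\end{equation*}
and $s+Y(s)$ vanishes at $s=3i$.

Equation (\ref{lk}) appears as a limit of the one-site case. For $n=2$ and $\Lambda=A$, the channel (\ref{ex}) has
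\begin{equation*}
\frac{Y(s)}{Y(0)}=\frac{1}{\cosh^2(A/4)}+\frac{\tanh^2(A/4)}{1+s/2\nu},
\end{equation*}
which gives Eq.~(\ref{lk}) as $A\to\infty$. Individual waves of that equation need only a finite force. Its complex roots have $\cos\arg(-s)=(1+\gamma k^2)/[2\sqrt{\gamma(1+k^2)}]$. For $\gamma\le1/2$ the largest angle is therefore $\arcsin\sqrt\gamma$. At $\gamma=0.3$ this corresponds to $kL_{\rm prop}=\sqrt{3/7}$. By (i), such a wave requires $A\ge1.87$ in our class, and $A\ge2.46$ with a single site. For a monovalent ion at 310 K these values are about 50 and 66 mV.

The same method applies to a semi-infinite uniform cable whose end is driven at a real frequency $\omega$. The amplitude then falls off over the length
\begin{equation*}
L(\omega)=\Big(\re\sqrt{r_i\big[i\omega c_m+g+\textstyle\sum NY(i\omega)\big]}\Big)^{-1},
\end{equation*}
and $\lambda=L(0)$ is the usual length constant. Consider an open channel with $0<A<2\pi$, and set $\psi=\pi/2$, so that $a_l=\re j_l$. Let $E_+$ and $E_-$ be the sums of $\eta_l|a_l|$ over the emitting and absorbing steps. The weights $1$ and $e^{2\pi}$ on these steps are admissible, so $E_+\ge e^{2\pi}E_-$. Together with Eq.~(\ref{mismatch}) this gives
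\begin{equation*}
\begin{gathered}
\re Y(i\omega)/\bar J\ge e^{-A}E_+-E_-\ge\varepsilon\,(E_+-E_-),\\
\varepsilon=(e^{2\pi-A}-1)/(e^{2\pi}-1).
\end{gathered}
\end{equation*}
Equation (\ref{balance}), the identity $\sum R_lj_l=\sum\eta_l$ and the Cauchy-Schwarz inequality give
\begin{equation*}
E_+-E_-=\sum R_l|j_l|^2\ge\frac{(\sum\eta_l)^2}{e^A-1}.
\end{equation*}
At $s=0$ the flux $j_l$ is constant, so
\begin{equation}
Y(0)=\bar J\,\frac{(\sum d_l)(\sum\eta_l)}{e^A-1}. \label{dc}
\end{equation}
Since $d_l\le\eta_l$, we conclude that $\re Y(i\omega)\ge\varepsilon Y(0)$. This passes to Nernst-Planck pores and to $A=0$ as before. The factor $\varepsilon\le1$ decreases with $A$, and $\re\sqrt Z\ge\sqrt{\re Z}$ when $\re Z\ge0$. Thus any mixture of a leak and open channels with driving forces at most $A<2\pi$ obeys
\begin{equation}
\frac{L(\omega)}{\lambda}\le\varepsilon^{-1/2}<\frac{23.2}{\sqrt{e^{2\pi-A}-1}}. \label{att}
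\end{equation}

Conversely, the limit (\ref{Ynp}) is also valid for $0<A<\Lambda=2\pi$, with $\kappa=\pi(1+i)$. In the same limit $Y(0)\to D(1+e^\pi)(1+e^{\pi-A})$, because the kernel $S$ equals one at zero frequency. With $g=0$ and $N\to\infty$ we obtain
\begin{equation*}
\frac{L(\omega)^2}{\lambda^2}\to\frac{2(1+e^\pi)(1+e^{\pi-A})}{\pi(1+\sqrt2)(e^{2\pi-A}-1)}>\frac{(2.5)^2}{e^{2\pi-A}-1}.
\end{equation*}
So Eq.~(\ref{att}) is optimal within a factor of ten. The best ratio $L/\lambda$ diverges as $(2\pi-A)^{-1/2}$ at the threshold, in cables whose modes all decay.

Some limits of the model should be stated. The sign condition on $\alpha_l,\beta_l$ is essential: with $\beta_1=1$, $\alpha_n=-e^{-A/2}$ and the other coefficients zero, Eq.~(\ref{dc}) gives a negative conductance for every $A>0$. The proof does not cover gating, branched multi-ion kinetics, or a self-consistent Coulomb interaction between permeating ions. Part (ii) concerns the existence of a linear mode, and a cable carrying an undamped wave may have growing modes at other wavenumbers. We do not claim that the extremal channels occur in neurons.

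In summary, we have determined the exact sector of complex frequencies available to a linearized dendrite with ungated single-pathway channels and monotone voltage profiles. It depends only on the driving force and the number of kinetic steps. Within this class, the damped waves of Ref.~\cite{lk} can be improved to undamped waves of finite wavelength, and the threshold for doing so is $2\pi k_BT$ per transport cycle. At body temperature this is 168 mV for a monovalent ion and 84 mV for a divalent one. Typical resting driving forces lie below the threshold for sodium, potassium and chloride, and above it for calcium.

\begin{thebibliography}{99}

\bibitem{rall}
Rall, W.
Branching dendritic trees and motoneuron membrane resistivity.
\emph{Exp. Neurol.} {\bf 1}, 491-527, (1959).

\bibitem{koch}
Koch, C.
Cable theory in neurons with active, linearized membranes.
\emph{Biol. Cybern.} {\bf 50}, 15-33, (1984).

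\bibitem{bedard}
B\'edard, C. \& Destexhe, A.
A modified cable formalism for modeling neuronal membranes at high frequencies.
\emph{Biophys. J.} {\bf 94}, 1133-1143, (2008).

\bibitem{lk}
Lazarevich, I. A. \& Kazantsev, V. B.
Dendritic signal transmission induced by intracellular charge inhomogeneities.
arXiv:1308.0821, (2013).

\bibitem{cole}
Cole, K. S.
Electrodiffusion models for the membrane of squid giant axon.
\emph{Physiol. Rev.} {\bf 45}, 340-379, (1965).

\bibitem{mackey}
Mackey, M. C.
Admittance properties of electrodiffusion membrane models.
\emph{Math. Biosci.} {\bf 25}, 67-80, (1975).

\bibitem{shockley}
Shockley, W.
Negative resistance arising from transit time in semiconductor diodes.
\emph{Bell Syst. Tech. J.} {\bf 33}, 799-826, (1954).

\bibitem{barato}
Barato, A. C. \& Seifert, U.
Coherence of biochemical oscillations is bounded by driving force and network topology.
\emph{Phys. Rev. E} {\bf 95}, 062409, (2017).

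\bibitem{ohga}
Ohga, N., Ito, S., Kolchinsky, A.
Thermodynamic bound on the asymmetry of cross-correlations.
\emph{Phys. Rev. Lett.} {\bf 131}, 077101, (2023); Eq.~(10) of arXiv:2303.13116.

\bibitem{koi}
Kolchinsky, A., Ohga, N., Ito, S.
Cycle affinity and winding localize eigenvalues of Markov generators.
arXiv:2605.15884, (2026).

\bibitem{xu}
Xu, R. \& Meng, C.
Kinetic heterogeneity tightens thermodynamic bounds on spectra of Markov cycles.
arXiv:2608.22934, (2026).

\bibitem{lauger}
L\"auger, P.
Ion transport through pores: a rate-theory analysis.
\emph{Biochim. Biophys. Acta} {\bf 311}, 423-441, (1973).

\bibitem{frehland}
Frehland, E. \& L\"auger, P.
Ion transport through pores: transient phenomena.
\emph{J. Theor. Biol.} {\bf 47}, 189-207, (1974).

\bibitem{dynkin}
Dmitriev, N. \& Dynkin, E.
On characteristic roots of stochastic matrices.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.} {\bf 10}, 167-184, (1946).

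\end{thebibliography}
\end{document}
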